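\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\probs}{\overline{\mathbb{P}}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\denss}{\overline{p}}
\newcommand{\nat}{\nabla_\theta}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\noindent
{\bf\Large A short proof of Douc's criterion for the non singularity of the asymptotic Fisher information in hidden Markov models}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf ABSTRACT.}
Douc (2005) showed that the limiting Fisher information matrix of a hidden Markov model on a general state space is invertible exactly when the information matrix of some finite block of observations is. We obtain this theorem, under the same assumptions, by applying the Cauchy--Schwarz inequality to the score and a sum of block scores. The argument uses no property of the filter and gives an explicit lower bound on the limiting matrix.}

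\bigskip
\noindent{\it AMS classification codes:} {\small Primary 62M09. Secondary 62F12.}

\section{Introduction}

In a hidden Markov model, a Markov chain $(X_n)$ is seen only through observations $(Y_n)$ that are independent given the chain. The large sample theory of the maximum likelihood estimator (MLE) in these models starts with \cite{baum}. It was carried to increasingly general spaces by \cite{leroux}, \cite{brr}, \cite{jensen} and \cite{dmr}.

Asymptotic normality of the MLE requires the limiting Fisher information matrix $I(\theta^*)$ to be invertible. This is awkward to verify, because $I(\theta^*)$ involves infinitely many observations. \cite{douc} proved that it is equivalent to the invertibility, for some $n$, of the information matrix of $n$ consecutive observations. His proof shows that the information of a block given the remote past converges to its unconditional information, uniformly in the length of that past. This takes three technical lemmas. They bound the derivative of the prediction filter, using a forgetting property of the time-reversed chain given the observations, and establish forgetting for the derivatives of the likelihood.

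A second line of work bounds the information from below by exhibiting a good statistic. For finite state spaces and multinomial observations, \citet[Section S3.1]{moss} deduce invertibility, under rank conditions, from the risk of spectral estimators and a local asymptotic minimax bound. \cite{radaelli} and \cite{smiga} compare the information rate of a stationary process with the information in sample means and in empirical block frequencies, which they evaluate by a Gaussian approximation.

This note proves Douc's theorem in full by an argument of the second kind. We cut the sample into $k$ blocks of length $n$ and add up the scores of the blocks. The covariance of this sum with the true score is exactly $k$ times the information of one block, and its variance is $O(k)$. The variance of the true score must therefore grow linearly. No estimate on the law of the hidden chain given the observations is needed, and no estimator is constructed.

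The ingredients are classical. The sum of block scores is the gradient of the split data log-likelihood of \cite{ryden}. The Cauchy--Schwarz step is the Cram\'er--Rao inequality for estimating functions \citep{godambe}. Comparing a joint information with marginal ones is also the theme of the superadditivity inequality of \cite{carlen} and \cite{kagan}. The variance bound comes from Doeblin's splitting of the transition kernel. Our contribution is to observe that these tools give Douc's criterion directly, together with the inequality (\ref{eq:bound}) below.

Section 2 lists the assumptions. Section 3 proves the theorem from two standard identities for scores, and Section 4 checks that the assumptions allow the differentiations under the integral sign behind these identities.

\section{Model and assumptions}

The setting is that of \cite{douc}. The parameter $\theta$ ranges over a compact set $\Theta\subset\Rset^p$ whose interior contains the true value $\theta^*$. The chain $(X_n)$ lives on $\X$, and its kernel $Q_\theta$ has density $q_\theta(x,x')$ with respect to a $\sigma$-finite measure $\mu$. Given the chain, the $Y_n$ are independent, and $Y_n$ has density $g_\theta(\cdot|X_n)$ with respect to a $\sigma$-finite measure $\nu$ on $\Y$.

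By Doeblin's theorem, (A1) below gives $Q_\theta$ a unique invariant law $\pi_\theta$. We use the same symbol for its $\mu$-density, which satisfies $\sigma_-\le\pi_\theta\le\sigma_+$ by invariance. Let $\probs_\theta$ be the law of the stationary model and $\esp$ the expectation under $\probs_{\theta^*}$. We write $\Y_a^b=(Y_a,\dots,Y_b)$, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

\medskip
\noindent\textbf{Consistency assumptions.}
\begin{itemize}
\item[\bf(A1)] (a) There are constants $0<\sigma_-\le\sigma_+<\infty$ such that $\sigma_-\le q_\theta(x,x')\le\sigma_+$ for all $\theta,x,x'$.

(b) For each $y$, the function $\theta\mapsto\int g_\theta(y|x)\mu(dx)$ is bounded away from $0$ and $\infty$ on $\Theta$. Call its infimum $b_-(y)$.
\item[\bf(A2)] $g_\theta(y|x)$ is bounded in $(\theta,x,y)$, and $\esp|\log b_-(Y_1)|<\infty$.
\item[\bf(A3)] If $\theta\ne\theta^*$, the process $(Y_n)$ has different laws under $\probs_\theta$ and $\probs_{\theta^*}$.
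\end{itemize}

\noindent\textbf{Asymptotic normality assumptions.} These concern an open ball $G\subset\Theta$ centred at $\theta^*$.
\begin{itemize}
\item[\bf(A4)] For all $x,x',y$, both $q_\theta(x,x')$ and $g_\theta(y|x)$ are $C^2$ functions of $\theta\in G$.
\item[\bf(A5)] (a) $\nat\log q_\theta(x,x')$ and $\nat^2\log q_\theta(x,x')$ are bounded on $G\times\X^2$.

(b) $\esp L(Y_1)<\infty$, where
$$
L(y):=\sup_{\theta\in G}\sup_{x}\left(\|\nat\log g_\theta(y|x)\|^2+\|\nat^2\log g_\theta(y|x)\|\right).
$$
\item[\bf(A6)] (a) For $\nu$-almost every $y$, $\sup_{\theta\in G}g_\theta(y|\cdot)\in L^1(\mu)$.

(b) For $\mu$-almost every $x$ and $\ell=1,2$, $\sup_{\theta\in G}\|\nat^\ell g_\theta(\cdot|x)\|\in L^1(\nu)$.
\end{itemize}

As in \cite{douc}, the bounds in $x,x'$ may be read as essential bounds. By continuity the exceptional sets can be chosen independently of $\theta\in G$, and the relations between densities below then hold almost everywhere.

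\section{Main result}

Under $\probs_\theta$, any $n$ consecutive observations have the density
$$
\denss_\theta(y_1^n)=\int\pi_\theta(x_1)\prod_{i=1}^{n-1}q_\theta(x_i,x_{i+1})\prod_{i=1}^n g_\theta(y_i|x_i)\,\mu^{\otimes n}(dx_1^n).
$$
It is at least $\sigma_-^n\prod_i b_-(y_i)$, hence positive everywhere. The information matrix of $n$ observations and the asymptotic information matrix are defined by
\begin{equation}\label{eq:def}
I_{\Y_1^n}(\theta^*):=-\esp\left[\nat^2\log\denss_{\theta^*}(\Y_1^n)\right],
\qquad
I(\theta^*):=\lim_{n\to\infty}\frac{I_{\Y_1^n}(\theta^*)}{n}.
\end{equation}
This is the definition used in \cite{douc}; the limit exists under (A1)--(A6) by \citet[Section 6.2]{dmr}. The latter paper also shows that the MLE is consistent, and that it is asymptotically normal with covariance $I(\theta^*)^{-1}$ whenever this inverse exists.

Put $\rho:=1-\sigma_-/\sigma_+\in[0,1)$. The first assertion below is Theorem 3 of \cite{douc}.

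\begin{thm}\label{thm:main}
Under {\rm(A1)--(A6)}, the matrix $I(\theta^*)$ is non singular if and only if $I_{\Y_1^n}(\theta^*)$ is non singular for some $n\ge1$. Moreover, for every $n\ge1$, in the sense of quadratic forms,
\begin{equation}\label{eq:bound}
I(\theta^*)\ \ge\ \frac{1-\rho}{1+\rho}\,\frac{I_{\Y_1^n}(\theta^*)}{n}\ \ge\ 0.
\end{equation}
\end{thm}

Let $S_a^b:=\nat\log\denss_{\theta^*}(\Y_a^b)$ be the score of the block $\Y_a^b$. We use two familiar properties of regular statistical models. They concern a fixed sample size and are verified in Section 4.

\begin{prop}\label{prop:score}
Assume {\rm(A1)--(A6)} and let $1\le a\le b\le N$. Then
\begin{itemize}
\item[(i)] $S_1^N$ is square integrable and centred, with covariance matrix $I_{\Y_1^N}(\theta^*)$;
\item[(ii)] $\esp[S_1^N\,|\,\Y_a^b]=S_a^b$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n,k\ge1$ and $\varphi\in\Rset^p$, and set
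$$
v:=\varphi^TI_{\Y_1^n}(\theta^*)\varphi,\qquad
s:=\varphi^TS_1^{kn},\qquad
s_j:=\varphi^TS_{jn+1}^{(j+1)n}\quad(0\le j<k).
$$
By Proposition \ref{prop:score} and stationarity, each $s_j$ is centred and
\begin{equation}\label{eq:proj}
\esp[s\,s_j]=\esp[s_j^2]=v.
\end{equation}

We next bound the covariances of the $s_j$. Write $Q,\pi$ for $Q_{\theta^*},\pi_{\theta^*}$. Since $q_{\theta^*}(x,x')\ge\sigma_-\ge(1-\rho)\pi(x')$, the kernel $K(x,\cdot):=Q(x,\cdot)-(1-\rho)\pi$ is nonnegative, with total mass $\rho$ and $\pi K=\rho\pi$. If $h\in L^2(\pi)$ is centred, then $Qh=Kh$ is centred too, and the Cauchy--Schwarz inequality gives
$$
\pi\big((Qh)^2\big)\le\rho\,\pi K(h^2)=\rho^2\pi(h^2).
$$
For $i<j$, take $h(x):=\esp[s_j|X_{jn+1}=x]$, which is centred with $\pi(h^2)\le v$. Block $j$ starts $d:=(j-i-1)n+1\ge j-i$ steps after block $i$ ends. By the Markov property,
\begin{equation}\label{eq:cov}
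\esp[s_is_j]=\esp\big[s_i\,Q^dh(X_{(i+1)n})\big]\le\rho^{d}v\le\rho^{j-i}v.
\end{equation}

Now (\ref{eq:proj}), the Cauchy--Schwarz inequality and (\ref{eq:cov}) yield
$$
(kv)^2=\Big(\esp\Big[s\sum_js_j\Big]\Big)^2
\le\esp[s^2]\sum_{i,j}\esp[s_is_j]
\le\esp[s^2]\;kv\,\frac{1+\rho}{1-\rho}.
$$
Hence
$$
\varphi^TI_{\Y_1^{kn}}(\theta^*)\varphi=\esp[s^2]\ge\frac{1-\rho}{1+\rho}\,kv\ge0,
$$
the case $v=0$ being trivial. Dividing by $kn$ and letting $k\to\infty$ proves (\ref{eq:bound}).

If some $I_{\Y_1^n}(\theta^*)$ is non singular, it is positive definite, and so is $I(\theta^*)$ by (\ref{eq:bound}). If all of them are singular, then so is $I(\theta^*)$, by (\ref{eq:def}) and the continuity of the determinant.
\end{proof}

\section{Proof of Proposition \ref{prop:score}}

Only the exchange of derivatives and integrals needs to be justified. Part (i) is also used, without proof, in \cite{douc}, where the smoothness of $\pi_\theta$ is taken from \cite{heidergott}. We prove both to keep this note self-contained.

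\medskip
\noindent\textbf{Regularity of the stationary distribution.}
By (A1)(a), $\mu(\X)\le1/\sigma_-$, and $r_\theta:=q_\theta-\sigma_-\ge0$ satisfies $\int r_\theta(x,x')\mu(dx')=\alpha:=1-\sigma_-\mu(\X)<1$. Invariance reads $\pi_\theta(x)=\sigma_-+\int\pi_\theta(x')r_\theta(x',x)\mu(dx')$. Using this equation $m$ times leaves a remainder of at most $\sigma_+\alpha^{m-1}$, so
$$
\pi_\theta(x)=\sigma_-+\sigma_-\sum_{m\ge1}\int r_\theta(x_1,x_2)\cdots r_\theta(x_{m-1},x_m)\,r_\theta(x_m,x)\,\mu^{\otimes m}(dx_1^m).
$$
By (A1)(a) and (A5)(a), $r_\theta$ and its first two derivatives are bounded on $G\times\X^2$, so each term is $C^2$ in $\theta$. A partial derivative of order one or two of the $m$-th integrand is a sum of at most $m^2$ products, each with at most two differentiated factors. Bound these factors and the last one by a constant, and integrate over $x_m,\dots,x_1$ in this order. Every other factor contributes $\alpha$, so for $m\ge4$ the result is $O(m^2\alpha^{m-3})$, uniformly in $\theta$ and $x$.

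The series can thus be differentiated twice term by term. As $\pi_\theta\ge\sigma_-$, the function $\log\pi_\theta(x)$ is $C^2$ in $\theta$, with first and second derivatives bounded on $G\times\X$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:score}.}
For $J\subset\{1,\dots,N\}$, $x\in\X^N$ and $y\in\Y^N$, set
$$
f_\theta^J(x,y):=\pi_\theta(x_1)\prod_{i=1}^{N-1}q_\theta(x_i,x_{i+1})\prod_{i\in J}g_\theta(y_i|x_i),
$$
and drop the superscript when $J=\{1,\dots,N\}$. Abbreviate $\mu^{\otimes N}(dx)$ to $dx$ and $\prod_{i\notin J}\nu(dy_i)$ to $dy_{J^c}$. The stationary density of $(Y_i)_{i\in J}$ is $\denss_\theta(y_J)=\int f_\theta^J\,dx$, which equals $1$ when $J$ is empty.

By (A5) and the regularity of $\log\pi_\theta$, there is a constant $C_N$ such that, on $G$,
$$
\|\nat\log f_\theta^J\|^2+\|\nat^2\log f_\theta^J\|\le M(y):=C_N\Big(1+\sum_{i=1}^NL(y_i)\Big).
$$
Consequently\footnote{One may allow $g_\theta$ to vanish, reading (A5)(b) on the set where it is positive. If $L(y)<\infty$, then $\theta\mapsto g_\theta(y|x)$ is either positive or identically zero on the ball $G$, since a logarithm with bounded gradient cannot tend to $-\infty$ along a segment. So (\ref{eq:dom}) still holds wherever $M$ is finite.}
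\begin{equation}\label{eq:dom}
\|\nat f_\theta^J\|\le M^{1/2}f_\theta^J,\qquad\|\nat^2f_\theta^J\|\le Mf_\theta^J.
\end{equation}
We have $\esp M(\Y_1^N)<\infty$. Since $\denss_{\theta^*}>0$, it follows that $M$ is finite $\nu^{\otimes N}$-almost everywhere. For $\ell=1,2$ we obtain three facts.
\begin{itemize}
\item[(a)] For almost every $y$, $\nat^\ell\denss_\theta(y_J)=\int\nat^\ell f_\theta^J\,dx$. Indeed $f_\theta^J$ is bounded by (A1)(a) and (A2), and $\mu$ is finite, so (\ref{eq:dom}) provides the domination.
\item[(b)] $\nat^\ell f_{\theta^*}$ is jointly integrable in $(x,y)$, by (\ref{eq:dom}) and $\esp M(\Y_1^N)<\infty$.
\item[(c)] For almost every $x$, $\int\nat^\ell f_{\theta^*}\,dy_{J^c}=\nat^\ell f_{\theta^*}^J$. This follows from the product rule, because $g_\theta(\cdot|x_i)$ has integral one, so that by (A6)(b) its first two derivatives have integral zero.
\end{itemize}
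By (a), (c) and Fubini's theorem, which applies by (b), we get for almost every $y_J$
\begin{equation}\label{eq:marg}
\int\nat^\ell\denss_{\theta^*}(y)\,dy_{J^c}
=\iint\nat^\ell f_{\theta^*}\,dy_{J^c}\,dx
=\int\nat^\ell f_{\theta^*}^J\,dx
=\nat^\ell\denss_{\theta^*}(y_J).
\end{equation}

By (a) and (\ref{eq:dom}), $\|S_1^N\|^2\le M(\Y_1^N)$, so $S_1^N$ is square integrable. For empty $J$, (\ref{eq:marg}) says that $S_1^N$ and $\nat^2\denss_{\theta^*}(\Y_1^N)/\denss_{\theta^*}(\Y_1^N)$ are centred. Taking expectations in
$$
-\nat^2\log\denss_{\theta^*}(\Y_1^N)=S_1^N(S_1^N)^T-\frac{\nat^2\denss_{\theta^*}(\Y_1^N)}{\denss_{\theta^*}(\Y_1^N)}
$$
proves (i). For $J=\{a,\dots,b\}$ and $\ell=1$, dividing (\ref{eq:marg}) by $\denss_{\theta^*}(y_J)$ proves (ii). \qed

\end{document}
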